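# The Limits of the Two-Mistake Regime in Online Large-Margin Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

Online linear classification becomes easy when each class is tightly clustered. Ho-Nguyen, Kılınç-Karzan, Nguyen and Shen proved that two mistakes suffice, in every smooth and strictly convex norm, when the ratio $r$ of class diameter to margin is below $1$. We determine how far this can be improved by deterministic learners that fix a hyperplane before seeing each point. For the worst such norm on $\mathbb R^d$, $d\ge3$, the two-mistake regime ends exactly at $r=d/(d-1)$, so $1$ is the best dimension-free threshold. The obstruction comes from using hyperplanes: a nearest-neighbor rule makes at most two mistakes for all $r<2$, and a linear learner that is not told the margin can match this only when the norm is Euclidean.

We also prove matching bounds beyond the threshold for learners that are told the margin and the diameter. For the worst norm, the optimal number of mistakes is $(1+o(1))(r-1)d+O(1)$ as $r\downarrow1$. For $\ell_p$ in unbounded dimension, with $1<p<2$ and $q=p/(p-1)$, it is $\Theta(r^q/\sqrt q)$ for fixed $r>1$ as $p\downarrow1$. For fixed $p$ and $r\to\infty$, it is asymptotic to $(C_p/2)^{q-1}r^q$, where $C_p$ is the sharp von Bahr–Esseen constant.

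## 1 Introduction

In online classification, a learner labels a stream of points one at a time and is judged by its number of mistakes. For linearly separable data, the standard guarantee is Novikoff's bound for the perceptron [11], which depends on the margin and on the largest norm of a data point. The $p$-norm perceptron [6] and mirror descent [13] extend this bound to other norms. Cutting-plane methods [10] obtain a logarithmic dependence on the margin at the cost of a factor that grows with the dimension.

Ho-Nguyen et al. [9] replaced the largest norm by a translation-invariant quantity, the larger of the two class diameters. The guarantees of their online maximum margin algorithm (OMM) are expressed through the ratio $r$ of this diameter to the margin. Their analysis reveals a regime that the classical bounds miss: if $r<1$, then OMM makes at most two mistakes in every smooth and strictly convex norm and in every dimension. For $r\ge1$, their bound depends on the norm.

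It is natural to suspect that the threshold $1$ is an artifact of the analysis. If $r<2$, then points of the same class are closer to each other than points of different classes, so one example from each class determines every label. In particular, the usual lower bounds, which apply to arbitrary prediction rules, give nothing beyond two mistakes for $1\le r<2$.

In this paper we show that the threshold $1$ is nevertheless optimal for every algorithm in the protocol of [9], where the learner commits to a hyperplane before the next point arrives. Our results for deterministic learners are as follows.

- **The threshold.** For $d\ge3$, a learner that knows only the norm can guarantee two mistakes whenever $r<d/(d-1)$. For every larger $r$, some norm forces a third mistake (Theorems 3.1 and 3.2). Such a learner can cover the full range $r<2$ if and only if the norm is Euclidean (Theorem 3.3).
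- **Growth beyond the threshold.** With known margin and diameter, the optimal mistake bound for the worst norm is $(1+o(1))(r-1)d+O(1)$ as $r\downarrow1$ (Theorem 4.1). Thus, for any $r>1$, no bound is independent of both the norm and the dimension.
- **The $\ell_p$-norms with $1<p<2$.** With known margin and diameter and unbounded dimension, the optimal bound is $\Theta(r^q/\sqrt q)$ for fixed $r>1$ as $p\downarrow1$. For fixed $p$ and $r\to\infty$, we find the exact leading constant. In that limit, the restriction to hyperplanes costs a factor of exactly $C_p^{q-1}$ (Theorem 5.1).

Gaps between restricted and unrestricted predictors go back to Angluin [2]. Hanneke, Livni and Moran [8] characterize them for general concept classes through the dual Helly number, and our first adversary is an instance of the classical argument they describe. Ashlagi et al. [3] find sharp margin thresholds for PAC learnability in metric spaces, with unrestricted predictors. The orders $d\log r$ and $r^q$ for large $r$ are familiar from cutting planes and martingale type [10, 13], and the constant $C_p$ is due to Pinelis [12]. To our knowledge, the exact threshold, the growth just above it and the sharp $\ell_p$ mistake bounds are new.

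Section 2 fixes the model. Section 3 locates the end of the two-mistake regime, and Section 4 treats larger ratios in dimension $d$. Section 5 studies the $\ell_p$-norms and compares the guarantees.

## 2 Problem description

Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. We call it *regular* if it is strictly convex and differentiable away from $0$, which is the standing assumption of [9]. For a regular norm, $\ell(x):=\nabla\|x\|$ satisfies $\|\ell(x)\|_*=1$ and $\ell(x)^\top x=\|x\|$.

A *linear learner* chooses $(w_t,b_t)\in\mathbb R^d\times\mathbb R$ from the first $t-1$ examples. It then receives $x_t$, predicts $\operatorname{sign}(w_t^\top x_t+b_t)$ with $\operatorname{sign}(0)=1$, and observes $y_t\in\{\pm1\}$. An *unrestricted learner* may predict with any function of $x_t$ and the past. Learners are deterministic except in Remark 3.1, and their time and memory are not limited.

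**Definition 2.1.** Let $\gamma>0$. A sequence of examples is *$(\gamma,D)$-admissible* if points with equal labels are at distance at most $D$, and some $(w_*,b_*)$ with $\|w_*\|_*\le1$ satisfies $y_t(w_*^\top x_t+b_*)\ge\gamma$ for all $t$. It has *ratio at most* $r$ if this holds for some pair with $D/\gamma\le r$, and *ratio below* $r$ if it holds for some pair with $D/\gamma<r$.

Let $M(\|\cdot\|,r)$ be the least worst-case number of mistakes of a linear learner on $(1,r)$-admissible sequences. By scaling, this is the optimal bound when the learner is told $\gamma$ and $D=r\gamma$. Lower bounds on it therefore also apply to learners that know only the norm.

We write $M_d(r)$ for its supremum over regular norms on $\mathbb R^d$. We write $M(\ell_p,r)$ for its supremum over all dimensions under the $\ell_p$-norm, and $M^{\mathrm u}(\ell_p,r)$ for the same quantity with unrestricted learners.

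**Remark 2.1 (Initialization).** All our learners begin as OMM does. They predict $+1$ in the first round and then $y_1$ until both labels have appeared, which costs at most two mistakes. They then move the origin so that the first positive point is $u$ and the first negative point is $-u$. In these coordinates,

$$
w_*^\top u\ge\gamma+|b_*|,\qquad \|x_t-y_tu\|\le D\quad\text{for all }t.\tag{1}
$$

**Remark 2.2 (Nearest neighbor).** Points with opposite labels are at distance at least $2\gamma$. If $D<2\gamma$, the nearer of $u$ and $-u$ therefore always carries the correct label. So in every norm, an unrestricted learner makes at most two mistakes on all sequences of ratio below $2$.

## 3 The two-mistake regime

We start with two elementary ways to force mistakes.

**Lemma 3.1.**

(a) *If $0\in\operatorname{conv}(Z)$, then every linear classifier errs on some example $(yz,y)$ with $z\in Z$ and $y\in\{\pm1\}$.*

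(b) *Let $u\ne0$. Every linear learner can be forced to err in its first two rounds on examples that, after a change of coordinates $x\mapsto\pm x+c$, belong to $\{(u,+1),(-u,-1)\}$.*

*Proof of Lemma 3.1.* (a) Given $(w,b)$, choose $z\in Z$ with $w^\top z\le0$. The classifier errs on $(z,+1)$ if $b<0$, and on $(-z,-1)$ if $b\ge0$.

(b) Present $x_1=0$ with the label $y_1$ opposite to the prediction. If the second classifier errs on this example, repeat it. Otherwise, the region it labels $-y_1$ is convex and misses $0$, so it misses one of $\pm2u$. Present that point with label $-y_1$. ∎

These changes of coordinates preserve both admissibility and linearity. We now apply part (a) to the vertices of a simplex, under a norm in which any $m$ vertices have a common margin almost as large as the diameter.

**Theorem 3.1.** *Let $1\le m<d$ be integers and let $r>d/(d-m)$. Then $M_d(r)\ge m+2$.*

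*Proof of Theorem 3.1.* Put $r_0=d/(d-m)$, $u=\mathbf 1/m$ and $z_i=r_0(e_i-\mathbf 1/d)$ for $i\in[d]$. Then $\sum_iz_i=0$. For each $m$-element set $I\subset[d]$, let $w_I$ be its indicator vector. We have

$$
w_I^\top u=1,\qquad w_I^\top z_i=\begin{cases}1,&i\in I,\\ 1-r_0,&i\notin I.\end{cases}\tag{2}
$$

The vectors $w_I$ span $\mathbb R^d$. Hence, for $1<s<\infty$,

$$
\|x\|:=\Big(\sum_{|I|=m}|w_I^\top x|^s\Big)^{1/s}
$$

is a regular norm, and $\|w_I\|_*\le1$. By (2), the set $\{u,z_1,\dots,z_d\}$ has diameter at most $r_0\binom dm^{1/s}$. Choose $s$ so large that this is at most $r$.

Force two mistakes by Lemma 3.1(b). Then force $m$ more by Lemma 3.1(a) with $Z=\{z_1,\dots,z_d\}$. Each class has diameter at most $r$. If $I$ contains all the indices used, then (2) shows that $(w_I,0)$ has margin at least $1$ on the whole sequence. ∎

**Remark 3.1 (Randomization).** Drawing the hyperplane at random does not move the dimension-free threshold. Given $r>1$, choose an integer $k\ge2$ with $k/(k-1)<r$. Work in the space of $m\times k$ arrays with zero row sums, and put

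$$
z_{t,i}=\frac{k}{k-1}\Big(e_{t,i}-\frac1k\sum_je_{t,j}\Big),\qquad w_\sigma=\sum_te_{t,\sigma_t}\quad(\sigma\in[k]^m).
$$

Define the norm from the $w_\sigma$ as above. Present $(y_tz_{t,\sigma_t},y_t)$ for $t=1,\dots,m$, where all $\sigma_t$ and $y_t$ are independent and uniform. The computation in (2) shows that this sequence is $(1,r)$-admissible for large $s$. By Lemma 3.1(a), the expected number of mistakes is at least $m/(2k)$, which is unbounded in $m$.

For the converse, we describe exactly when two mistakes suffice. Let $P(u,r_0)$ be the set of points $x$ for which the sequence $(u,+1),(-u,-1),(x,+1)$ has ratio below $r_0$. This set is open and contains $u$.

**Lemma 3.2.** *Some linear learner makes at most two mistakes on every sequence of ratio below $r_0$ if and only if $0\notin\operatorname{conv}P(u,r_0)$ for all $u\neq0$. In that case, for each $u\ne0$ there is a $w$ with $w^\top x>0$ on $P(u,r_0)$.*

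*Proof of Lemma 3.2.* The map $(x,y)\mapsto(-x,-y)$ preserves admissibility. So an example $(x,y)$ has ratio below $r_0$ together with $(u,+1)$ and $(-u,-1)$ exactly when $yx\in P(u,r_0)$.

If $0\in\operatorname{conv}P(u,r_0)$ for some $u$, then Lemma 3.1 forces three mistakes. Otherwise, each hull is an open convex set that misses $0$, and separation gives $w$. After initialization, the classifier $(w,0)$ never errs. ∎

**Theorem 3.2.** *For every norm on $\mathbb R^d$, $d\ge3$, there is a linear learner that knows only the norm and makes at most two mistakes on every sequence of ratio below $d/(d-1)$. This constant cannot be increased uniformly over regular norms, even if the learner is told $\gamma$ and $D$.*

*Proof of Theorem 3.2.* The second claim is Theorem 3.1 with $m=1$. For the first, put $c=1-1/d$ and suppose that $0\in\operatorname{conv}P(u,1/c)$. The hull is open, so it contains a negative multiple of $u$. Carathéodory's theorem for cones gives $x_1,\dots,x_d\in P(u,1/c)$, convex weights $\lambda_i$ and $\alpha>0$ with $\sum_j\lambda_jx_j=-\alpha u$. Equivalently,

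$$
(1+\alpha)u=\sum_j\lambda_j(u-x_j).\tag{3}
$$

Let $D_i=\|u-x_i\|$, $G=\sum_j\lambda_jD_j$ and $\mu_i=\min\{\lambda_i,1/2\}$. For each $i$, admissibility provides $\gamma_i>cD_i$ and $w_i$ with $\|w_i\|_*\le1$ such that

$$
a_i:=w_i^\top u\ge\gamma_i,\qquad w_i^\top(u+x_i)\ge2\gamma_i .
$$

Thus $w_i^\top(u-x_i)$ is at most both $D_i$ and $2(a_i-\gamma_i)$. Applying $w_i$ to (3) gives

$$
a_i\le G-\lambda_i\big(D_i-w_i^\top(u-x_i)\big)\le G-\mu_i\big(D_i-w_i^\top(u-x_i)\big)\le G-\mu_iD_i+a_i-\gamma_i .
$$

Hence $(c+\mu_i)D_i<G$. Dividing by $(c+\mu_i)G$ and averaging with weights $\lambda_i$, we obtain

$$
1<\sum_{i=1}^df(\lambda_i),\qquad\text{where } f(\lambda):=\frac{\lambda}{c+\min\{\lambda,1/2\}}.\tag{4}
$$

On $[0,1/2]$, the function $f$ is concave and lies below its tangent at $1/d$, which is $T(\lambda)=c\lambda+d^{-2}$. Since $\sum_iT(\lambda_i)=1$, inequality (4) fails if every $\lambda_i\le1/2$.

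Suppose $d\ge4$. Then $c\ge3/4$, so $(c+\frac12)(1-c+c^2)\ge1$, which says that $f(1)\le T(1)$. As $f$ is linear on $[1/2,1]$, we get $f\le T$ on $[0,1]$, and (4) fails again.

The remaining case is $d=3$ with one weight equal to $1-s>1/2$. Concavity, applied to the other two weights, gives

$$
\sum_if(\lambda_i)\le\frac67(1-s)+\frac{6s}{4+3s}=1-\frac{18s^2-15s+4}{7(4+3s)}<1 .
$$

So (4) is impossible, and Lemma 3.2 completes the proof. ∎

A particular norm may have a larger threshold than the worst one. However, only Euclidean norms allow hyperplanes to match the nearest-neighbor rule. The next result is a local relative of the classical characterizations of inner product spaces by flat bisectors (see [1]).

**Theorem 3.3.** *Fix a regular norm on $\mathbb R^d$, $d\ge2$. There is a linear learner that makes at most two mistakes on every sequence of ratio below $2$, whatever its margin, if and only if the norm comes from an inner product.*

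*Proof of Theorem 3.3.* For an inner product norm, the rule of Remark 2.2 is linear.

Conversely, suppose such a learner exists. Let $\|u\|=1$ and $\|x\|\le1/3$. The functional $h=\ell(u+x)$ satisfies

$$
h^\top(u+x)=\|u+x\|,\qquad 2h^\top u\ge2\|u+x\|-2\|x\|\ge\|u+x\|.
$$

So $h$ separates $\{u,x\}$ from $-u$ with margin $\|u+x\|/2$. Consequently, $\|u-x\|<\|u+x\|$ implies $x\in P(u,2)$.

Take $w$ from Lemma 3.2. If $w^\top x=0$, then neither $x$ nor $-x$ lies in $P(u,2)$, so $\|u+x\|=\|u-x\|$. Differentiating at $x=0$ shows that $w$ and $\ell(u)$ have the same kernel. Therefore

$$
\|u\|=1,\quad\ell(u)^\top x=0,\quad\|x\|\le\tfrac13\quad\Longrightarrow\quad\|u+x\|=\|u-x\|.\tag{5}
$$

Now restrict to a two-dimensional subspace. Let $R_u$ be the linear map that fixes $u$ and negates the kernel of $\ell(u)$. Every unit vector within distance $1/7$ of $u$ is a positive multiple of some $u+x$ as in (5), so $R_u$ maps it to a unit vector.

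Parametrize the unit circle periodically as $v(s)$, where $s$ is the area swept from the origin. The map $R_{v(s)}$ preserves area and reverses orientation. Hence there is $t_0>0$, independent of $s$, such that $R_{v(s)}v(s+t)=v(s-t)$ for $|t|\le t_0$.

Fix $0<\eta\le t_0/2$. The linear map $A_s=R_{v(s+\eta)}R_{v(s)}$ sends $v(s+t)$ to $v(s+t+2\eta)$ for $|t|\le t_0/2$. For nearby values of $s$, these maps agree on an arc, so they are equal. Thus a single linear isometry shifts the whole circle by $2\eta$.

It follows that the linear isometries of the plane act transitively on its unit circle. They form a compact group and so preserve an inner product, which makes the circle an ellipse. The parallelogram law therefore holds in every plane, and the norm comes from an inner product. ∎

## 4 Performance guarantees beyond the threshold

Theorem 3.1 forces about $(r-1)d$ mistakes when $r$ is close to $1$. We show that this is asymptotically exact by analyzing a centroid method, in the tradition of [10].

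Grünbaum's theorem [7] states that a halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. When $r$ is close to $1$, each mistake gives a much deeper cut. We quantify this with a tail bound of Barlow–Marshall type [4].

**Lemma 4.1.** *Let $g$ be an affine function that is nonnegative on a convex body $K$ and at most $1$ at its centroid. For $\tau>1$, the volume fraction $s$ of $K\cap\{g\ge\tau\}$ satisfies*

$$
\ln(1/s)\ge\tau-1\qquad\text{and}\qquad\ln(1/s)\ge\tau(1-e^{1-\tau}).
$$

*Proof of Lemma 4.1.* We may assume $s>0$. The mean of $g$ on $K$ is at most $1$, so $s\le1/\tau$. For $\lambda\in[0,1]$, the set $K\cap\{g\ge\lambda\tau\}$ contains $(1-\lambda)K+\lambda(K\cap\{g\ge\tau\})$. By the Brunn–Minkowski inequality, its volume fraction is at least $s^\lambda$.

Integrating the tail of $g$ gives $1\ge\tau\int_0^1s^\lambda\,d\lambda$, that is, $\ln(1/s)\ge\tau(1-s)$. Substituting $s\le1/\tau$ yields the first bound. Substituting $s\le e^{1-\tau}$ then yields the second. ∎

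**Theorem 4.1.** *For all $d\ge2$ and $r>1$,*

$$
1+\frac{d(r-1)}r\ \le\ M_d(r)\ \le\ 2+(d+1)\min\left\{\frac{r(r-1)}{1-(r-1)\ln\frac r{r-1}},\ 5\ln r\right\}.
$$

*In particular, $M_d(r)=(1+o(1))(r-1)d+O(1)$ as $r\downarrow1$, uniformly in $d$. The upper bound holds for every norm.*

*Proof of Theorem 4.1.* For the lower bound, apply Theorem 3.1 with $m=\lceil d(r-1)/r\rceil-1$, or Lemma 3.1(b) if this is $0$.

For the upper bound, initialize and let

$$
K=\{(w,b):\ \|w\|_*\le1,\ w^\top u\ge1+|b|\}.
$$

This compact convex set contains $\theta_*=(w_*,b_*)$ by (1). We measure volume in its affine hull, whose dimension is $n\le d+1$. If $n=0$, the learner knows $\theta_*$, so assume $n\ge1$.

Put $k=r/(r-1)$ and fix $\tau\in(1,k)$. With each example $(x,y)$ associate the affine function

$$
g(w,b)=1+\frac{y(w^\top x+b)}{r-1}.
$$

On $K$ we have $y(w^\top x+b)\ge w^\top u+yb-r\ge1-r$, so $g\ge0$. Also $g(\theta_*)\ge k$, while $g\le1$ at any classifier that errs on $(x,y)$.

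The learner maintains a body, initially $K$, and predicts with its centroid. After a mistake, it intersects the body with $\{g\ge\tau\}$. The set $(\tau/k)\theta_*+(1-\tau/k)K$ survives every cut. So if each cut retains at most a fraction $s$ of the volume, the number $m$ of cuts satisfies

$$
m\ln(1/s)\le n\ln\frac{k}{k-\tau}.\tag{6}
$$

First take $\tau=1+\ln k$. Lemma 4.1 gives $\ln(1/s)\ge\tau/r$, and the right side of (6) is at most $n\tau/(k-\tau)$. Hence $m\le nr/(k-1-\ln k)$, which is the first bound.

Next take $\tau=(k+1)/2$, so that the right side of (6) equals $n\ln(2r)$. For $r\le2$, Lemma 4.1 gives $m\le2n(r-1)\ln4\le4n\ln r$. For $r\ge2$, Grünbaum's theorem gives $\ln(1/s)>0.45$, so $m\le5n\ln r$. ∎

**Remark 4.1 (Unknown parameters).** For $d\ge3$, a learner that knows only the norm can achieve $2+37(d+1)\ln r$ mistakes on every sequence of ratio at most $r$, simultaneously for all $r\ge1$.

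Run the learner of Theorem 3.2 until its third mistake. From then on, the margin $\hat\gamma$ and class diameter $\hat D$ of the observed data satisfy $\hat r:=\hat D/\hat\gamma\ge d/(d-1)$, so $(d+1)\ln\hat r\ge1$. Proceed in phases. Each phase runs the centroid learner afresh with parameters $(\hat\gamma/\hat r,\hat D\hat r)$, and ends when the observed data cease to be admissible for them. A phase costs at most $3+15(d+1)\ln\hat r\le18(d+1)\ln\hat r$ mistakes. Since $\ln\hat r$ at least doubles between phases, the total is at most $3+36(d+1)\ln r\le2+37(d+1)\ln r$.

## 5 Dimension-free bounds and theoretical comparisons

The norm in Theorem 3.1 was built for the lower bound. We now show that the same threshold governs the $\ell_p$-norms as $p\downarrow1$, and we determine their optimal mistake bounds.

### 5.1 Lower bounds and guarantees for the $\ell_p$-norm

Throughout, $1<p<2$, $q=p/(p-1)$ and $\psi(s)=\operatorname{sign}(s)|s|^{p-1}$. Define

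$$
C_p:=\max_{L\ge1}\frac{(L-1)^p-1+pL}{L^p}.\tag{7}
$$

Pinelis [12] identified this as the sharp constant in the martingale form of the von Bahr–Esseen inequality [5]. We prove the properties that we need.

The quotient in (7) equals $p-1$ at $L=1$ and tends to $1$ at infinity. It exceeds $1$ for large $L$, because $(L-1)^p\ge L^p-pL^{p-1}$. Hence $C_p>1$, and the maximum is attained at some $L>1$. We fix this $L$. Setting the derivative to zero gives

$$
1+(L-1)^{p-1}=(p-1)L.\tag{8}
$$

Our first lower bound again uses a simplex.

**Lemma 5.1.** *For all $r>0$, we have $M(\ell_p,r)\ge\lfloor r^q/(3\sqrt q)\rfloor$ and $M^{\mathrm u}(\ell_p,r)\ge\lfloor2^{1-q}r^q\rfloor$.*

*Proof of Lemma 5.1.* Given $m\ge1$, let $k=\lceil2q\rceil$, $d=km$ and $z_i=e_i-\mathbf 1/d$. These points sum to zero and have pairwise distance $D=2^{1/p}$. Force $m$ mistakes by Lemma 3.1(a).

Let $I$ be an $m$-element set containing the indices used, and let $v=\frac1m\sum_{i\in I}z_i$. By symmetry, $\ell(v)^\top z_i=\|v\|_p=:\gamma$ for every $i\in I$. With $\mu=1/k$, the arithmetic-geometric mean inequality gives

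$$
\gamma^p=m^{1-p}\big((1-\mu)^p+(1-\mu)\mu^{p-1}\big)\ge2m^{1-p}(1-\mu)^{(p+1)/2}\mu^{(p-1)/2}.
$$

Therefore

$$
(D/\gamma)^q\le m\sqrt k\,(1-1/k)^{-(q-1/2)}\le m\sqrt{ek}\le3m\sqrt q .
$$

The value of $\gamma$ does not depend on $I$, so the construction can be scaled in advance to have margin $1$. This proves the first bound.

For the second, present $e_1,\dots,e_m$ with labels opposite to the predictions. The vector $m^{-1/q}(y_1,\dots,y_m)$ has margin $m^{-1/q}$, and each class has diameter at most $2^{1/p}$. ∎

To reach the sharp constant, the adversary chooses a new simplex in every round. The resulting examples are the increments of a martingale with rare jumps, whose size is tuned to the maximizer in (7). Identity (8) ensures that all these examples have asymptotically the same margin.

**Lemma 5.2.** *For fixed $p$, we have $\liminf_{r\to\infty}M(\ell_p,r)/r^q\ge(C_p/2)^{q-1}$.*

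*Proof of Lemma 5.2.* Given $m$, let $n=\lceil\sqrt m\rceil$ and $T=n+m$, and index the rounds by $t=n+1,\dots,T$. Put $\lambda=C_pL^p$ and $N_t=\lceil\lambda t\rceil$. Give $\Omega=\prod_t[N_t]$ the uniform probability measure. We work in $L_p(\Omega)$, which is isometric to a finite-dimensional $\ell_p$ space.

For $i\in[N_t]$, define

$$
\xi_{t,i}(\omega)=\begin{cases}-L,&\omega_t=i,\\ L/(N_t-1),&\omega_t\ne i.\end{cases}
$$

Then $\sum_i\xi_{t,i}=0$. Start with the constant function $S_n=1$. In round $t$, apply Lemma 3.1(a) to the functions $S_{t-1}\xi_{t,i}$. This gives an index $i_t$ and a misclassified example $(y_tz_t,y_t)$, where $z_t=S_{t-1}\xi_t$ and $\xi_t:=\xi_{t,i_t}$. Set $S_t=S_{t-1}(1+\xi_t)$.

The learner makes $m$ mistakes, and it remains to bound the ratio. Once the game is over, the indices $i_t$ are fixed numbers, so the $\xi_t$ are independent random variables on $\Omega$. Taylor expansion, together with (7) and (8), gives

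$$
\begin{aligned}
\mathbb E|1+\xi_t|^p&=1+\frac{\lambda}{N_t}+O(t^{-2})=1+\frac1t+O(t^{-2}),\\
\mathbb E\,\psi(1+\xi_t)&=1+\frac{(p-1)L-1-(L-1)^{p-1}}{N_t}+O(t^{-2})=1+O(t^{-2}).
\end{aligned}
$$

Subtracting, we get $\mathbb E[\xi_t\psi(1+\xi_t)]=1/t+O(t^{-2})$. Multiplying the first estimate over the rounds, we get $\|S_t\|^p\sim t/n$. Here and below, asymptotics are as $m\to\infty$, uniformly in the rounds and the chosen indices.

*Margin.* The functional $z\mapsto\mathbb E[z\,\psi(S_T)]/\|S_T\|^{p-1}$ has norm $1$. By independence,

$$
\mathbb E[z_t\psi(S_T)]=\|S_{t-1}\|^p\;\mathbb E[\xi_t\psi(1+\xi_t)]\prod_{s>t}\mathbb E\,\psi(1+\xi_s)\sim\frac1n .
$$

So the sequence has margin at least $\gamma=(1-o(1))\,n^{-1/p}T^{-1/q}$.

*Diameter.* Let $E_t=\{\omega_t=i_t\}$. Then

$$
\|z_t1_{E_t}\|^p=\frac{\|S_{t-1}\|^pL^p}{N_t}\sim\frac1{C_pn},\qquad\|z_t1_{E_t^c}\|^p=O(t^{1-p}/n)=o(1/n).
$$

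For $s<t$, independence gives $\|z_s1_{E_t}\|^p=\|z_s\|^p/N_t=o(1/n)$. Integrating separately over $E_t$ and its complement yields $\|z_t-z_s\|^p\sim2/(C_pn)$. So each class has diameter at most $D=(1+o(1))(2/(C_pn))^{1/p}$.

These values of $\gamma$ and $D$ do not depend on the learner, and they satisfy $(D/\gamma)^q\sim(2/C_p)^{q-1}m$. The claim follows by scaling. ∎

For the upper bound, we smooth the potential of the $p$-norm perceptron [6], using a separate scale in each coordinate. For $\sigma\ge0$, let

$$
\varphi_\sigma(s)=\frac12\int_{-1}^1|s+\sigma v|^p\,dv .
$$

**Lemma 5.3.** *We have $C_p\le2$. For all real $s,h$ and $0\le\sigma\le\sigma'$,*

$$
|s|^p\le\varphi_{\sigma'}(s)\le\varphi_\sigma(s)+\sigma'^p-\sigma^p,\tag{9}
$$

$$
\varphi_\sigma(s+h)-\varphi_\sigma(s)-\varphi_\sigma'(s)h\le\min\{C_p|h|^p,\ \sigma^{p-2}h^2\},\tag{10}
$$

$$
\tfrac12\big(\varphi_\sigma(s+h)+\varphi_\sigma(s-h)\big)-\varphi_\sigma(s)\le\min\{|h|^p,\ \sigma^{p-2}h^2\},\tag{11}
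$$

*where the second term of each minimum is omitted if $\sigma=0$.*

*Proof of Lemma 5.3.* The derivative of $\psi$ is even and decreases on $(0,\infty)$. Hence

$$
\psi(s+h)-\psi(s-h)\le2h^{p-1}\qquad(h\ge0).\tag{12}
$$

This gives $\partial_\sigma\varphi_\sigma(s)\le p\sigma^{p-1}$, which together with Jensen's inequality proves (9). It also gives

$$
\varphi_\sigma''(s)=\frac p{2\sigma}\big(\psi(s+\sigma)-\psi(s-\sigma)\big)\le2\sigma^{p-2},
$$

which proves the quadratic bounds in (10) and (11).

The other two bounds are preserved by averaging over shifts of $s$, so we may take $\sigma=0$. Integrating (12) in $h$ proves (11). For (10), the case $s=0$ is clear, and by scaling we may otherwise take $s=1$. If $h\le-1$, the claim is (7). If $h\ge-1$, it follows by integrating $|(1+h)^{p-1}-1|\le|h|^{p-1}$.

Finally, the left sides of (10) at $h$ and $-h$ are nonnegative, and their sum is at most $2|h|^p$ by (11). Taking $\sigma=0$, $s=1$ and $h=-L$ gives $C_p\le2$. ∎

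> **Algorithm 1: Smoothed $p$-norm learner**
>
> *Input:* the ratio $r$, with the margin normalized to $1$, and $\delta\in(0,1/2]$. Set $\varepsilon=\delta^{2p/(2-p)}$.
>
> 1. Initialize as in Remark 2.1. If $\|u\|_p>r$, use $(\ell(u),0)$ in all later rounds.
> 2. Otherwise, set $S=A=0\in\mathbb R^{d+1}$. In each round, extend the point to $\tilde x=(x,2r/\sqrt\delta)$, and let $\Phi(v)=\sum_j\varphi_{\sigma_j}(v_j)$ with $\sigma_j=(\varepsilon A_j)^{1/p}$.
> 3. *Linear version:* predict $\operatorname{sign}(\nabla\Phi(S)^\top\tilde x)$. *Unrestricted version:* predict $\operatorname{sign}(\Phi(S+\tilde x)-\Phi(S-\tilde x))$.
> 4. After a mistake, add $y\tilde x$ to $S$, and add $|\tilde x_j|^p$ to $A_j$ for each $j$.

Since $\varphi_\sigma$ has a closed form, each round takes $O(d)$ operations. The smoothing makes every entry of an example nearly free, unless that entry is unusually large for its coordinate. Such large entries rarely overlap between examples, so the class diameter controls their total.

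**Lemma 5.4.** *On $(1,r)$-admissible sequences in the $\ell_p$-norm, in any dimension, Algorithm 1 makes at most*

$$
2+\max\big\{\delta^{-12p/(2-p)},\ e^{224q\delta}(C/2)^{q-1}r^q\big\}
$$

*mistakes. Here $C=C_p$ for the linear version and $C=1$ for the unrestricted version.*

*Proof of Lemma 5.4.* If $\|u\|_p>r$, then (1) shows that $(\ell(u),0)$ never errs. Otherwise, (1) gives $\|x\|_p\le2r$ and $|b_*|\le r$. Thus $\|\tilde x\|_p^p\le Q:=8r^p/\delta$. The vector $\tilde w_*=(w_*,b_*\sqrt\delta/(2r))$ satisfies $\|\tilde w_*\|_q^q\le1+\delta$, and $y\,\tilde w_*^\top\tilde x\ge1$ for every example.

Suppose that $m\ge\varepsilon^{-6}=\delta^{-12p/(2-p)}$ mistakes have occurred since initialization. Number them $1,\dots,m$, let $h_t=y_t\tilde x_t$, and let $S_t,A_t,\sigma_t$ denote the state after mistake $t$.

At a mistake, the linear version has $\nabla\Phi(S)^\top h_t\le0$, and the unrestricted version has $\Phi(S+h_t)\le\Phi(S-h_t)$. We apply (10) or (11), respectively, and use (9) for the change in $\sigma$. Summing over the mistakes gives

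$$
\|S_m\|_p^p\le\varepsilon mQ+\sum_{t,j}\min\{C|h_{tj}|^p,\ \sigma_{t-1,j}^{p-2}h_{tj}^2\}.\tag{13}
$$

Call a pair $(t,j)$ *large* if $|h_{tj}|^p>\varepsilon^3A_{mj}$. Call any other pair *small* if $|h_{tj}|^p\le\varepsilon^2A_{t-1,j}$, and *medium* otherwise.

*Small pairs.* Here $|h_{tj}|^p\le\varepsilon\sigma_{t-1,j}^p$. So the term in (13) is at most $\varepsilon^{(2-p)/p}|h_{tj}|^p=\delta^2|h_{tj}|^p$. These pairs contribute at most $\delta^2mQ$.

*Medium pairs.* If $(t,j)$ is the last medium pair in coordinate $j$, then

$$
A_{tj}\le(1+\varepsilon^{-2})|h_{tj}|^p\le2\varepsilon A_{mj}.
$$

Since $A_{tj}$ includes all medium pairs in that coordinate and $C\le2$, these pairs contribute at most $4\varepsilon mQ$.

*Large pairs.* Fix a label that occurs in $n\ge1$ of the mistakes. Let $B\le nQ$ be the sum of $|h_{tj}|^p$ over large pairs with this label. Call an index $s$ *quiet* in coordinate $j$ if $|h_{sj}|^p\le\varepsilon^5A_{mj}$. In each coordinate, at most $\varepsilon^{-5}$ indices are not quiet.

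If $(t,j)$ is large and $s$ is quiet in coordinate $j$, then $|h_{sj}|\le\varepsilon|h_{tj}|$. Hence $|h_{tj}-h_{sj}|^p\ge(1-2\varepsilon)|h_{tj}|^p$. No index is both large and quiet in one coordinate. Summing over unordered pairs of mistakes with the fixed label, we get

$$
(n-\varepsilon^{-5})(1-2\varepsilon)B\le\sum_{s<t}\|h_t-h_s\|_p^p\le\frac{n^2r^p}2 .
$$

Using $B\le nQ$, this gives $B\le nr^p/2+(2\varepsilon n+\varepsilon^{-5})Q$. Now sum over both labels and use $\varepsilon^{-5}\le\varepsilon m$. The large pairs contribute at most $Cmr^p/2+8\varepsilon mQ$ to (13).

Since $\varepsilon\le\delta^2$ and $C\ge1$, the three estimates yield

$$
\|S_m\|_p^p\le\frac C2mr^p+14\delta^2mQ\le(1+224\delta)\frac C2mr^p .
$$

On the other hand, $m\le\tilde w_*^\top S_m\le(1+\delta)^{1/q}\|S_m\|_p$. Raising this to the power $q$ and using $q/p=q-1$ gives

$$
m\le(1+\delta)(1+224\delta)^{q-1}(C/2)^{q-1}r^q\le e^{224q\delta}(C/2)^{q-1}r^q .\qquad∎
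$$

Combining the lemmas gives the main result of this section.

**Theorem 5.1.** *Let $q=p/(p-1)$.*

(a) *For every fixed $p\in(1,2)$,*

$$
\lim_{r\to\infty}\frac{M(\ell_p,r)}{r^q}=\Big(\frac{C_p}2\Big)^{q-1},\qquad\lim_{r\to\infty}\frac{M^{\mathrm u}(\ell_p,r)}{r^q}=\Big(\frac12\Big)^{q-1}.
$$

(b) *For every fixed $r>1$ and all $p>1$ sufficiently close to $1$,*

$$
\Big\lfloor\frac{r^q}{3\sqrt q}\Big\rfloor\le M(\ell_p,r)\le\frac{4r^q}{\sqrt q}.
$$

*Proof of Theorem 5.1.* The lower bounds are Lemmas 5.1 and 5.2. For the upper bounds in (a), let $r\to\infty$ and then $\delta\to0$ in Lemma 5.4.

For (b), put $a=p-1=1/(q-1)$, $x=1/L$ and $\bar x=\max\{x,a\}$. By (7),

$$
C_p=(1-x)^p+x^a(1+a-x)\le(1+a-x)(1+\bar x^a)=2(1+a-x)\,\bar x^{a/2}\cosh\big(\tfrac a2\ln\bar x\big).
$$

We have $\cosh t\le e^{t^2/2}$, $a\ln^2\bar x\le a\ln^2a\le4e^{-2}$ and $e^{-x/a}\sqrt{\bar x}\le\sqrt a$. Therefore

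$$
(C_p/2)^{q-1}\le e^{1-x/a}\sqrt{\bar x}\;e^{e^{-2}/2}\le3\sqrt a=3\sqrt{p/q}.
$$

Apply Lemma 5.4 with $\delta=q^{-2}$. As $p\downarrow1$, the first term in the maximum grows polynomially in $q$. The second is at most $(3+o(1))r^q/\sqrt q$, a bound that grows exponentially in $q$. This proves (b). ∎

For example, when $p=3/2$, equation (8) gives $L=4+2\sqrt2$. The optimal bounds are then asymptotic to $(2+\sqrt2)r^3/8$ for linear learners and $r^3/4$ for unrestricted ones. When $p=1.1$ and $r=1.9$, Lemma 5.1 forces at least $117$ mistakes from every linear learner, while the nearest-neighbor rule makes at most two.

### 5.2 Comparison of theoretical guarantees

Table 1 summarizes what any improvement of OMM can achieve, and what becomes possible if the restriction to hyperplanes is dropped.

| Setting | Best linear learner | Unrestricted learner |
|---|---|---|
| Two mistakes in every norm on $\mathbb R^d$, $d\ge3$ | threshold $r=d/(d-1)$ | all $r<2$ |
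| Worst norm on $\mathbb R^d$, $r\downarrow1$ | $(1+o(1))(r-1)d+O(1)$ | at most $2$ |
| $\ell_p$, fixed $r\in(1,2)$, $p\downarrow1$ | $\Theta(r^q/\sqrt q)$ | at most $2$ |
| $\ell_p$, fixed $p\in(1,2)$, $r\to\infty$ | $\sim(C_p/2)^{q-1}r^q$ | $\sim2^{1-q}r^q$ |

*Table 1: Guarantees for deterministic learners. In the last three rows the margin and diameter are known. In the last two rows the dimension is unbounded.*

OMM thus attains the best dimension-free threshold. In a fixed dimension, however, its efficient version can fail badly just above $r=1$, in a range where two mistakes still suffice.

**Example 5.1.** Work in $\mathbb R^3$ with the $\ell_p$-norm for large $p$, and fix $0<\eta<1/12$. The only negative point is $0$. The positive points are

$$
a^0=(2+2\eta,\,2+\eta,\,2),\qquad a^1=(1-3\eta,\,2+3\eta,\,2),\qquad a^2=(2+3\eta,\,1-3\eta,\,2).
$$

The classifier $(e_3,-1)$ has margin $1$, so the ratio is at most $2^{1/p}(1+6\eta)$. This bound can be made arbitrarily close to $1$. For large $p$ it is below $3/2$, so the learner of Theorem 3.2 makes at most two mistakes.

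On these data, efficient OMM keeps a positive certificate $v$ and predicts with $(\ell(v),-\|v\|_p/2)$. After a mistake on a positive point $a$, it replaces $v$ by the point of least norm on the segment $[v,a]$, whatever its aggressiveness parameter. Present $a^0$ and $0$, and then alternate $a^1,a^2$. As $p\to\infty$, we have $\ell(a^0)\to e_1$, so the first presentation of $a^1$ is a mistake.

The $\ell_\infty$-norm has a unique minimizer $v_\infty=(c,c,2)$ on $[a^0,a^1]$, and $2+\eta<c<2+2\eta$. The same point is its unique minimizer on $[v_\infty,a^1]$ and on $[v_\infty,a^2]$. Hence, after any fixed positive number of updates, $v\to v_\infty$ as $p\to\infty$.

After an update on $a^i$, optimality gives $\ell(v)^\top a^i\ge\|v\|_p$. Moreover,

$$
\ell(v)^\top(a^1+a^2)\le3\cdot2^{1/p}+4(2/\|v\|_p)^{p-1}=3+o(1).
$$

The other point therefore satisfies $\ell(v)^\top a^{3-i}\le3-c+o(1)<1<\|v\|_p/2$, so it is misclassified. By induction, efficient OMM makes any prescribed number of mistakes once $p$ is large enough. ∎

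Three questions remain unsettled here: the exact two-mistake threshold for $d=2$, the sharp constants for $p>2$, and whether the learners of Theorems 3.2 and 4.1 can be made as cheap per round as OMM.
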